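\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cov}{\operatorname{cov}(\mathcal{M})}
\newcommand{\R}{\mathbb{R}}

\title{The Envelope Theorem in Dynamic Programming\\ without Clarke Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the states at which the Clarke envelope inclusion fails in deterministic dynamic programming on a Banach space $X$. We assume compact constraint sets, a return function that is Lipschitz near optimal choices, and an upper hemi-continuous policy whose choices stay feasible at nearby states. We do not assume Clarke regularity. The inclusion holds on a dense set whenever the density of $X$ is less than $\cov$, the least number of meagre sets that cover the real line. This bound is sharp: if $X$ has a bounded biorthogonal system of that size, as $\ell^\infty$ does, then the inclusion can fail at every state. For the Hilbert space of dimension $\aleph_1$, whether it can fail at every state is independent of ZFC. For separable $X$, the possible failure sets are exactly the meagre $F_\sigma$ sets.
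\end{abstract}

\section{Introduction}
Suppose that $V$ is the upper envelope of a family of functions $f_y$, and that $V(x)=f_y(x)$. Then $V-f_y$ attains its minimum at $x$, and so the two functions have the same derivative there, provided that both derivatives exist. In dynamic programming, this observation is applied to the {\bf Bellman equation}
\begin{equation}\label{B}
\bar V(x)=\max\{w(x,y)+\delta\bar V(y)\mid y\in\Gamma(x)\}.
\end{equation}
The difficulty is that $\bar V$ is not known to be differentiable. Benveniste and Scheinkman \cite{BS} obtained differentiability from concavity. Without concavity, a natural substitute is the {\bf envelope inclusion}
\begin{equation}\label{EI}
\partial^\circ\bar V(x)\subset\partial_x^\circ w(x,y),
\end{equation}
where $\partial^\circ$ is the Clarke differential and $y$ is optimal at $x$. Mordukhovich and Sagara \cite{MS} studied (\ref{EI}) for bounded $w$ on a separable Banach space. Hosoya \cite{Ho} treated unbounded $w$ on an arbitrary Banach space. Both papers assume that $w$ is regular in the sense of Clarke.

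However, regularity is a restrictive assumption. It fails even for the concave function $-|x|$, and therefore for simple utility functions with a kink. It is natural to ask whether it can be removed as well. Here some care is needed, because (\ref{EI}) can fail at a state with several optimal choices even when $w$ is smooth (see subsection 3.2). The appropriate question is thus the size of the {\bf exceptional set} $E$ on which (\ref{EI}) fails.

We answer this question for the models that we call {\it admissible}. In these models the constraint sets are compact, $w$ is Lipschitz near optimal choices, the policy is upper hemi-continuous, and optimal choices stay feasible at nearby states. With regularity, $E$ is meagre in every Banach space. Without it, the answer depends on the size of the state space $X$.
\begin{enumerate}[1)]
\item If the density of $X$ is less than $\cov$, the least number of meagre sets that cover $\R$, then $E$ has empty interior.
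\item If $X$ has a bounded biorthogonal system of cardinality $\cov$, then $E$ can be all of $X$. If it has an uncountable one, then $E$ can be non-meagre. In these examples $w$ is bounded and Lipschitz, the constraint set is constant and convex, and the policy is single-valued and Lipschitz.
\item If $X$ is separable, then the possible sets $E$ are exactly the meagre $F_\sigma$ sets. All of them occur with $w$ strongly differentiable in the state.
\end{enumerate}
For Hilbert spaces, 1)--3) give exact thresholds. In particular, on the Hilbert space of dimension $\aleph_1$, the existence of an admissible model with $E=X$ is independent of ZFC. Statements 1) and 2) follow from a purely topological description of exceptional sets (Theorem \ref{thm1}).

The closest earlier result without regularity is due to Giles and Sciffer \cite{GS}. They showed that the upper Dini and Clarke derivatives of a locally Lipschitz function on a separable Banach space agree on a residual set. The meagreness of $E$ in 3) follows by applying their theorem to $-\bar V$, and our upper bound starts from a Baire category argument of the same kind. The new point is that the compactness of the constraint sets carries a dense conclusion beyond separable spaces, exactly up to $\cov$. On the negative side, Oyama and Takenawa \cite{OT} gave static examples in which a unique optimizer and differentiability in the parameter do not make the value function differentiable at a given point. Lipschitz functions with large Clarke differentials are constructed in \cite{BMW,DDT}. Our examples must do more than that, because the same oscillation has to be absent from $w(\cdot,y)$, although $y$ ranges over only a compact set.

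We borrow three ideas. Inserting small oscillations along a fine net is familiar from the work on large Clarke differentials \cite{BMW}. Giving each small set its own coordinate goes back to Hoffmann-J{\o}rgensen's separately continuous, nowhere continuous map (see \cite{Ch}). Prescribing the value function and the policy first, and then defining $w$, is the method of Boldrin and Montrucchio \cite{BM}.

Section 2 collects definitions and preliminary results, section 3 contains the main results, and section 4 concludes. The auxiliary statements are proved in the appendix.

\section{Definitions and Preliminary Results}
Let $X\neq\{0\}$ be a real Banach space with dual $X'$. We write $B_r(x)$ for an open ball, and $\cl S$ and $\bd S$ for the closure and the boundary of $S$.

\subsection{Clarke Derivatives}
For a real-valued function $f$ that is Lipschitz near $x$, let
\[f^\circ(x;v)=\limsup_{z\to x,\ t\downarrow0}\frac{f(z+tv)-f(z)}{t}.\]
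The {\bf Clarke differential} $\partial^\circ f(x)$ is the set of $p\in X'$ with $\langle p,v\rangle\le f^\circ(x;v)$ for all $v$. We call $f$ {\bf regular} at $x$ if the one-sided directional derivative $f'(x;v)$ exists and equals $f^\circ(x;v)$ for all $v$. We call $f$ {\bf strongly differentiable} at $x$ if the above $\limsup$ is a limit and is linear in $v$.

We use the following facts. For the first two, see ch.2 of Clarke \cite{C83}. The third is the dominated convergence theorem.
\begin{enumerate}[(C1)]
\item $f^\circ(x;\cdot)$ is continuous and sublinear, and is the support function of $\partial^\circ f(x)$. The function $f^\circ(\cdot;v)$ is upper semi-continuous, and $(-f)^\circ(x;v)=f^\circ(x;-v)$.
\item $\partial^\circ f(x)$ is a singleton if and only if $f$ is strongly differentiable at $x$. A continuous convex function is strongly differentiable wherever it is G\^ateaux differentiable. A $C^1$ function of finitely many strongly differentiable functions is strongly differentiable.
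\item Let $f=\sum_nf_n$ be Lipschitz near $x$, with each $f_n$ strongly differentiable at $x$. If, for each $v$, the difference quotients of the $f_n$ in direction $v$ are dominated by a summable sequence, then $f$ is strongly differentiable at $x$.
\end{enumerate}

\subsection{Boundary Sets}
The {\bf density} $\dens X$ is the least cardinality of a dense subset of $X$. A set is {\bf meagre} if it is a countable union of nowhere dense sets. The cardinal $\cov$ is the least number of meagre sets, or equivalently of closed nowhere dense sets, that cover $\R$. We need the following standard facts \cite{BJ}.
\begin{itemize}
\item $\aleph_1\le\cov\le2^{\aleph_0}$.
\item No nonempty Polish space is covered by fewer than $\cov$ nowhere dense sets.
\item If ZFC is consistent, then so are both $\cov=\aleph_1$ (which follows from the continuum hypothesis) and $\cov>\aleph_1$ (which follows from Martin's axiom and $2^{\aleph_0}>\aleph_1$).
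\end{itemize}

A {\bf bounded biorthogonal system} is a family $(e_\alpha,f_\alpha)_{\alpha\in A}$ in $X\times X'$ such that $\|e_\alpha\|=f_\alpha(e_\alpha)=1$, $f_\alpha(e_\beta)=0$ for $\alpha\ne\beta$, and $\sup_\alpha\|f_\alpha\|<\infty$. An orthonormal basis of a Hilbert space gives an example.

Let $\kappa$ be an infinite cardinal. We call $S\subset X$ a {\bf $\kappa$-boundary set} if there are countably many open sets $O_i$, and at most $\kappa$ sets $Q_\alpha$, each a union of some of the $O_i$, such that
\[S\subset\bigcup_\alpha\bd Q_\alpha.\]
It is essential that all the $Q_\alpha$ are built from one countable family.

\begin{prop}\label{prop1}
\begin{enumerate}[1)]
\item If $\kappa<\cov$, then every $\kappa$-boundary set has empty interior.
\item $X$ itself is a $\cov$-boundary set.
\item If $X$ is not separable, then some $\aleph_1$-boundary set is non-meagre.
\end{enumerate}
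\end{prop}

\subsection{An Oscillating Function}
This subsection is needed only for the examples in which $w$ is smooth in the state. Let $ca(\R)$ be the space of finite signed Borel measures on $\R$ with the total variation norm, and let $\lambda_s$ be the unit mass at $s$.

Below, $I$ ranges over the closed dyadic intervals of length $|I|\le1$. Let $\hat I$ be the closed dyadic interval of length $2|I|$ that contains $I$, and let $I^*=\hat I\setminus I$. Fix $C^\infty$ functions $\chi,\theta:\R\to[0,1]$ such that $\chi$ vanishes outside $[2/5,3/5]$, $\chi(1/2)=1$, $\theta$ vanishes outside $]0,1[$, and $\theta=1$ on $[1/5,4/5]$. Let $\chi_I,\theta_I$ be their affine copies on $I$. For $s,r\in\R$ and $\mu\in ca(\R)$, define
\begin{align*}
\sigma(s,r,\mu)&=\sum_I|I|^2\chi_I(s)\theta_I(r)\sin\frac{\mu(I^*)}{|I|^2}-35(s-r)^2,\\
P(s,\mu)&=\sigma(s,s,\mu)=\sum_I|I|^2\chi_I(s)\sin\frac{\mu(I^*)}{|I|^2}.
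\end{align*}

\begin{prop}\label{prop2}
\begin{enumerate}[1)]
\item The function $\sigma(s,r,\mu)+35(s-r)^2$ is bounded and Lipschitz.
\item For every $r$, the function $\sigma(\cdot,r,\cdot)$ is strongly differentiable everywhere.
\item $\sigma(s,r,\mu)\le P(s,\mu)-(s-r)^2$.
\item For every $(s,\mu)$, the function $\sigma(\cdot,s,\cdot)$ is constant on all lines with direction $(0,\lambda_s)$, whereas $P^\circ((s,\mu);(0,\lambda_s))\ge1$.
\end{enumerate}
\end{prop}

\section{Main Result}
\subsection{The Model}
A {\bf model} consists of a nonempty open set $W\subset X$, a nonempty-valued map $\Gamma:\cl W\twoheadrightarrow\cl W$, a function $w:X\times X\to\R\cup\{-\infty\}$, and $\delta\in]0,1[$. The associated problem is
\begin{align*}
\max~~~~~&\sum_{t=0}^\infty\delta^tw(x_t,x_{t+1})\\
\mbox{subject to }&x_{t+1}\in\Gamma(x_t),\quad x_0=x.
\end{align*}
We always assume that its {\bf value function} $\bar V$ is well-defined, and that on $W$ it is real-valued and satisfies (\ref{B}). The {\bf policy function} $G(x)$ is the set of maximizers in (\ref{B}). We write $H(x)=\cl G(x)$, $w_y=w(\cdot,y)$, and $\partial_x^\circ w(x,y)=\partial^\circ w_y(x)$.

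The model is {\bf admissible} if the following hold for each $\bar x\in W$.
\begin{enumerate}[i)]
\item On some open neighborhood $W'\subset W$ of $\bar x$, the map $\Gamma$ is compact-valued and continuous, and $\emptyset\ne G(x)\subset\Gamma(x')$ for all $x,x'\in W'$.
\item $w$ is real-valued and Lipschitz near $(\bar x,y)$ for every $y\in H(\bar x)$.
\item $G$ is upper hemi-continuous at $\bar x$.
\end{enumerate}
These conditions follow Theorem 3 of \cite{Ho}, with regularity omitted. There is one strengthening: i) requires $G(x)\subset\Gamma(x')$, as in \cite{MS} and in Lemma 1 of \cite{Ho}, rather than $G(x)\cap\Gamma(x')\ne\emptyset$. The reason is given in the next subsection.

\begin{lem}\label{lem1}
In an admissible model, $H$ is compact-valued and upper hemi-continuous on $W$. Each state lies in an open ball $O\subset W$ for which there is a compact set $Y\supset\bigcup_{x\in O}H(x)$ such that $w$ is Lipschitz on $O\times Y$ and
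\begin{equation}\label{key}
\bar V(x)-\bar V(x')\le w(x,y)-w(x',y)\qquad(x,x'\in O,\ y\in H(x)).
\end{equation}
In particular, $\bar V$ is Lipschitz on $O$.
\end{lem}

The {\bf exceptional set} of an admissible model is
\[E=\{x\in W\mid\partial^\circ\bar V(x)\not\subset\partial^\circ_xw(x,y)\mbox{ for some }y\in H(x)\}.\]
Outside $E$, the inclusion (\ref{EI}) holds for {\it every} optimal choice. In the examples of Theorems \ref{thm1}--\ref{thm3} the optimal choice is unique. Hence their failure cannot be repaired by selecting another optimizer, or by taking a convex hull over optimizers.

A model is {\bf standard} if $W=X$, $\Gamma$ is constant, compact and convex, $w$ is bounded and Lipschitz on $X\times X$, and $G$ is single-valued and Lipschitz. Every standard model is admissible. We identify the solutions of our examples by the usual verification argument.

\begin{lem}\label{lem2}
Let $W=X$, let $w$ be bounded on the graph of $\Gamma$, let $V:X\to\R$ be bounded, and let $g(x)\in\Gamma(x)$ for all $x$. Suppose that $w(x,y)+\delta V(y)\le V(x)$ for $y\in\Gamma(x)$, with equality if and only if $y=g(x)$. Then $\bar V=V$ and $G(x)=\{g(x)\}$.
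\end{lem}

\subsection{The Result}
We begin with the regular case. Theorem 3 of \cite{Ho} asserts that (\ref{EI}) then holds at each state for some $y\in H(x)$. This statement needs a correction, because the optimizer found in its proof depends on the direction $v$. The following two examples on $W=\R$ satisfy all of its hypotheses.

First, let $\Gamma\equiv\{-1,1\}$ and $w(x,y)=xy$. Then $\bar V(x)=|x|+\delta/(1-\delta)$, and (\ref{EI}) fails at $0$ for both optimizers. This model is admissible, so exceptional states cannot be avoided.

Second, let $\Gamma(x)=[x-1,x+1]$ and $w(x,y)=(x-y)^2$. Then $\bar V$ is constant and $G(x)=\{x-1,x+1\}$, which meets $\Gamma(x')$ whenever $|x-x'|\le2$. The right-hand side of (\ref{EI}) is $\{2\}$ or $\{-2\}$, so (\ref{EI}) fails everywhere. This is why we use the stronger form of i).

What regularity does provide is the following. It combines the classical argument for pointwise maxima (section 2.8 of \cite{C83}) with the theorems of Fort and Rademacher, and we include it only for comparison.

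\begin{prop}\label{prop3}
Suppose that the model is admissible and that $w$ is regular at $(x,y)$ for all $x\in W$ and $y\in H(x)$. Then $E$ is meagre. If $X=\R^n$, then $E$ also has measure zero.
\end{prop}

We now drop regularity. The next theorem shows that the problem is governed by boundary sets.

\begin{thm}\label{thm1}
\begin{enumerate}[1)]
\item In an admissible model, each state has an open neighborhood $O$ such that $E\cap O$ is a $(\dens X)$-boundary set.
\item Suppose that $X$ has a bounded biorthogonal system of infinite cardinality $\kappa$. Then, for every $\kappa$-boundary set $S$ and every $\delta\in]0,1[$, there is a standard model with $S\subset E$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of 1)]
Take $O$ and $Y$ from Lemma \ref{lem1}. Let $\mathcal U$ be the family of finite unions of members of a countable base of $Y$. For $U\in\mathcal U$, the set
\[O_U=\{x\in O\mid H(x)\subset U\}\]
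is open, because $H$ is upper hemi-continuous.

Fix a dense set $D\subset X$ of cardinality $\dens X$. Let $\alpha=(B,v,q)$ range over the triples in which $B\subset O$ is a ball with center in $D$ and rational radius, $v\in D\setminus\{0\}$, and $q\in\mathbb Q$. There are at most $\dens X$ such triples. Let $C_\alpha$ be the set of $y\in Y$ such that
\[w(z+tv,y)-w(z,y)\le qt\quad\mbox{whenever $t>0$ and $z,z+tv\in B$}.\]
This set is closed. Define
\begin{align*}
Q_\alpha&=\{x\in O\mid H(x)\cap C_\alpha=\emptyset\},\\
E_\alpha&=\{x\in B\setminus Q_\alpha\mid\bar V^\circ(x;v)>q\}.
\end{align*}
Since $H(x)$ is compact, $Q_\alpha$ is the union of those $O_U$ for which $U\cap C_\alpha=\emptyset$. It therefore suffices to prove
\begin{equation}\label{dec}
E\cap O=\bigcup_\alpha E_\alpha,\qquad E_\alpha\subset\bd Q_\alpha.
\end{equation}

Let $x\in E\cap O$. By (C1), there are $y\in H(x)$, $v\in D\setminus\{0\}$ and $q\in\mathbb Q$ with $w_y^\circ(x;v)<q<\bar V^\circ(x;v)$. For a sufficiently small ball $B\ni x$, we have $y\in C_\alpha$, and so $x\in E_\alpha$. Conversely, if $x\in E_\alpha$, then any $y\in H(x)\cap C_\alpha$ satisfies $w_y^\circ(x;v)\le q<\bar V^\circ(x;v)$, and so $x\in E$.

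Finally, suppose that $x\in E_\alpha$ and $x\notin\cl Q_\alpha$. For $z$ near $x$ and small $t>0$, we can choose $y\in H(z+tv)\cap C_\alpha$. By (\ref{key}),
\[\bar V(z+tv)-\bar V(z)\le w(z+tv,y)-w(z,y)\le qt.\]
This gives $\bar V^\circ(x;v)\le q$, a contradiction. Hence $E_\alpha\subset\cl Q_\alpha\setminus Q_\alpha=\bd Q_\alpha$.
\end{proof}

The idea of the converse is as follows. Over each open set $O_n$ we install a tiny oscillation in all the directions $e_\alpha$ with $O_n\subset Q_\alpha$. The $n$-th coordinate of the choice variable switches this oscillation on. At a state in $\bd Q_\alpha$, the optimal choice turns off every switch that involves $e_\alpha$, while the Clarke differential of $\bar V$ still detects the oscillations at nearby states. The main difficulty is to superpose infinitely many oscillations of unit slope and keep the result Lipschitz.

\begin{proof}[Proof of 2)]
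Let $(e_\alpha,f_\alpha)_{\alpha\in A}$ be the system, with $\|f_\alpha\|\le M$ and $M\ge1$. Adding empty sets if necessary, we index the sets $Q_\alpha$ in the definition of $S$ by $A$. We list the countably many open sets as $O_1,O_2,\dots$, each one infinitely often. Put
\[a_n=\frac{2^{-n}}{16M^2},\qquad\varepsilon_n=2^{-n-2},\]
and choose $h_n>0$ such that
\[p_n:=h_n(1+1/\varepsilon_n)\le a_n/n,\qquad h_{n+1}\le h_n/(2n).\]

{\it Step 1: a Lipschitz superposition.} Let $\phi_n$ be the continuous $p_n$-periodic function with $\phi_n(0)=0$, slope $1$ on $[0,h_n]$, and slope $-\varepsilon_n$ on $[h_n,p_n]$. Then $0\le\phi_n\le h_n$. For $\xi\in\ell^\infty$, define $F_0(\xi)=0$ and
\[F_n(\xi)=F_{n-1}(\xi)+\phi_n(\xi_n-F_{n-1}(\xi)).\]
For any $\xi,\xi'$, there is $\tau\in[-\varepsilon_n,1]$ such that
\[F_n(\xi)-F_n(\xi')=(1-\tau)(F_{n-1}(\xi)-F_{n-1}(\xi'))+\tau(\xi_n-\xi_n').\]
Since $|1-\tau|+|\tau|\le1+2\varepsilon_n$, induction shows that $F_n$ is Lipschitz with constant $\prod_{k\le n}(1+2\varepsilon_k)<2$. The limit $F=\lim_nF_n$ is bounded and $2$-Lipschitz, and
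\begin{equation}\label{tail}
0\le F-F_n\le\sum_{k>n}h_k\le h_n/n.
\end{equation}

{\it Step 2: the oscillations.} Let $L_n$ be the closed linear span of $\{e_\beta\mid O_n\not\subset Q_\beta\}$, and define the seminorm $|x|_n=\dist(x,L_n)$. Choose a maximal set $\Lambda_n\subset X$ whose distinct points $z,z'$ satisfy $|z-z'|_n\ge2a_n$, and put
\[\psi_n(x)=\min\Big\{a_n,\inf_{z\in\Lambda_n}|x-z|_n\Big\}.\]
This function is $1$-Lipschitz and has two properties.
\begin{enumerate}[(a)]
\item If $O_n\not\subset Q_\alpha$, then $\psi_n$ is constant on all lines with direction $e_\alpha$.
\item If $O_n\subset Q_\alpha$, then $c:=|e_\alpha|_n\in[1/M,1]$, and every ball $B_{2a_n}(x)$ contains a point $z$ with $\psi_n(z+te_\alpha)=ct$ for $0\le t\le a_n$.
\end{enumerate}
Property (a) holds because $e_\alpha\in L_n$. In (b), $c\ge1/M$ because $f_\alpha$ vanishes on $L_n$. By maximality, $B_{2a_n}(x)$ contains a point $z\in z_0+L_n$ for some $z_0\in\Lambda_n$. The $|\cdot|_n$-distance from $z+te_\alpha$ to $z_0$ is $ct$, and its distance to any other point of $\Lambda_n$ is at least $a_n$. This proves (b).

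Let $\rho_n(x)=\min\{1,n\dist(x,X\setminus O_n)\}$, with $\rho_n=1$ if $O_n=X$. Define
\[V_n(x)=F_n\big((\rho_k(x)\psi_k(x))_k\big),\qquad V(x)=F\big((\rho_k(x)\psi_k(x))_k\big).\]
Each $\rho_k\psi_k$ is Lipschitz with constant $1+ka_k\le2$. Hence $V_n$ and $V$ are $4$-Lipschitz.

{\it Step 3: the oscillations survive in $V$.} We claim that
\begin{equation}\label{low}
V^\circ(x;e_\alpha)\ge1/M\qquad(x\in\cl Q_\alpha).
\end{equation}
By upper semi-continuity, we may assume that $x\in Q_\alpha$. Because of the repetitions in our list, there are arbitrarily large $n$ such that $O_n\subset Q_\alpha$ and $\rho_n=1$ on $B_{3a_n}(x)$. For such an $n$, take $z$ and $c$ from (b). For $t\in[0,a_n]$, put $z_t=z+te_\alpha$ and $d(t)=ct-V_{n-1}(z_t)$. Then $d$ is $5$-Lipschitz, and
\[V_n(z_t)=ct-d(t)+\phi_n(d(t)).\]
We show that there are $s<t$ in $[0,a_n]$ with
\begin{equation}\label{seg}
t-s\ge h_n/5,\qquad V_n(z_t)-V_n(z_s)\ge(c-3/n)(t-s).
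\end{equation}
If the interval $d([0,a_n])$ is shorter than $2p_n$, take $s=0$ and $t=a_n$. The increment of $V_n$ is then at least $ca_n-2p_n-h_n\ge(c-3/n)a_n$. Otherwise, $d([0,a_n])$ contains an interval $J=[jp_n,jp_n+h_n]$ with $j\in\mathbb Z$. By continuity, there are $s<t$ with $d([s,t])=J$, and then $t-s\ge h_n/5$. The function $d-\phi_n(d)$ is constant on $[s,t]$, so the increment of $V_n$ equals $c(t-s)$. This proves (\ref{seg}).

By (\ref{tail}) and (\ref{seg}),
\[\frac{V(z_t)-V(z_s)}{t-s}\ge\frac1M-\frac8n.\]
Both points lie in $B_{3a_n}(x)$, so letting $n\to\infty$ gives (\ref{low}).

{\it Step 4: the model.} Choose distinct $\alpha_1,\alpha_2,\dots\in A$, and put $u_n=2^{-n}e_{\alpha_n}$. The set
\[K=\Big\{\sum_nt_nu_n\ \Big|\ 0\le t_n\le1\Big\}\]
is compact and convex, with diameter at most $1$. Let $r_n(y)$ be the point of $[0,1]$ nearest to $2^nf_{\alpha_n}(y)$. On $K$, this is the coefficient $t_n$. The map $g(x)=\sum_n\rho_n(x)u_n$ takes values in $K$, is $2$-Lipschitz, and satisfies $r_n(g(x))=\rho_n(x)$. Define
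\[\Psi(x,y)=F\big((r_n(y)\psi_n(x))_n\big).\]
Then $\Psi(x,g(x))=V(x)$. Moreover, $\Psi$ is $2$-Lipschitz in $x$, and it is Lipschitz in $y$ with constant $\eta:=2\sup_n2^nMa_n=1/(8M)$.

Set $W=X$, $\Gamma\equiv K$, and
\[w(x,y)=\Psi(x,y)-2\eta\min\{1,\|y-g(x)\|\}-\delta V(y).\]
This function is bounded and Lipschitz. For $y\in K$,
\[w(x,y)+\delta V(y)\le V(x)-\eta\|y-g(x)\|,\]
with equality at $y=g(x)$. By Lemma \ref{lem2}, the model is standard, $\bar V=V$, and $G(x)=\{g(x)\}$.

Now let $x\in\bd Q_\alpha$ and $y=g(x)$. For each $n$, either $O_n\subset Q_\alpha$, in which case $r_n(y)=\rho_n(x)=0$, or (a) applies. Hence $\Psi(\cdot,y)$ is constant on all lines with direction $e_\alpha$. The second term of $w$ is $4\eta$-Lipschitz in $x$. Together with (\ref{low}), this gives
\[w_y^\circ(x;e_\alpha)\le\frac1{2M}<\frac1M\le\bar V^\circ(x;e_\alpha).\]
By (C1), $x\in E$.
\end{proof}

Combining Theorem \ref{thm1} with the three parts of Proposition \ref{prop1}, we obtain the thresholds announced in the introduction.

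\begin{thm}\label{thm2}
Let $\delta\in]0,1[$.
\begin{enumerate}[1)]
\item If $\dens X<\cov$, then $W\setminus E$ is dense in $W$ in every admissible model.
\item If $X$ has a bounded biorthogonal system of cardinality $\cov$, then there is a standard model with $E=X$.
\item If $X$ has an uncountable bounded biorthogonal system, then there is a standard model in which $E$ is non-meagre.
\end{enumerate}
\end{thm}

The failure in 2) and 3) is uniform. At every state constructed above, some element of $\partial^\circ\bar V(x)$ is at distance at least $1/(2M)$ from $\partial_x^\circ w(x,y)$.

In separable spaces, the exceptional sets can be identified exactly, and smoothness of $w$ in the state does not make them smaller.

\begin{thm}\label{thm3}
Let $X$ be separable and $\delta\in]0,1[$. In every admissible model, $E$ is a meagre $F_\sigma$ set. Conversely, every meagre $F_\sigma$ set $S\subset X$ is the exceptional set of an admissible model with $W=X$ in which $G$ is single-valued and Lipschitz and every $w_y$ is strongly differentiable everywhere.
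\end{thm}

\begin{proof}
Countably many of the balls $O$ cover $W$, and for each of them the union in (\ref{dec}) is countable. Each $E_\alpha$ is nowhere dense. It is also $F_\sigma$, because $B$ and $Q_\alpha$ are open and $\bar V^\circ(\cdot;v)$ is upper semi-continuous. This proves the first assertion.

For the converse, write $S=\bigcup_{k\ge1}N_k$ with each $N_k$ closed and nowhere dense. The assertion is unaffected by equivalent renorming. We may therefore assume that the norm is G\^ateaux differentiable away from $0$ (Theorem II.3.1 of \cite{DGZ}), and that it is Euclidean if $\dim X<\infty$.

First, we construct a $1$-Lipschitz, strongly differentiable function $\rho_k:X\to[0,1]$ with zero set $N_k$. Write $X\setminus N_k=\bigcup_{i\ge1}B_{b_i}(z_i)$. Take $1$-Lipschitz $C^1$ functions $\beta_i:[0,\infty[\to[0,1]$ that are constant near $0$ and positive exactly on $[0,b_i[$. By (C2) and (C3), $\rho_k(x)=\sum_i2^{-i}\beta_i(\|x-z_i\|)$ has the required properties.

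Second, fix $e\in X$ and $\ell\in X'$ with $\|e\|=\|\ell\|=\ell(e)=1$, and define $V_k(x)=P(\rho_k(x),\ell(x)\lambda_0)$. These functions are uniformly bounded and have a common Lipschitz constant $L$. With $I_m=[2^{-m},2^{-m+1}]$, we have
\[V_k(x)=\sum_{m\ge0}4^{-m}\chi_{I_m}(\rho_k(x))\sin(4^m\ell(x)).\]
This sum is locally finite outside $N_k$, so $V_k$ is strongly differentiable there.

Let $x\in N_k$. Every ball around $x$ contains a point where $\rho_k>0$. By the intermediate value theorem, there are points $x_m\to x$ such that $\rho_k(x_m)$ is the midpoint of $I_m$ for all large $m$. Consider $V_k(x_m+te)$ for $0\le t\le2\pi4^{-m}$. On this segment $\rho_k$ varies by at most $2\pi4^{-m}$. For large $m$, only the $m$-th term is present, and the derivative in $t$ is $\cos(4^m(\ell(x_m)+t))+O(2^{-m})$. Therefore,
\begin{equation}\label{osc}
V_k^\circ(x;e)\ge1,\qquad V_k^\circ(x;-e)\ge1\qquad(x\in N_k).
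\end{equation}

Third, we define the model. If $\dim X=\infty$, choose any biorthogonal sequence with unit vectors, and define $u_k$, $K$, $r_k$ and $g=\sum_k\rho_ku_k$ from it as in Step 4 above. In this case, put $\Gamma\equiv K$ and $Z=0$. If $\dim X<\infty$, put $r_k=\rho_k$, $g(x)=x$, $\Gamma(x)=\cl B_1(x)$, and $Z(x,y)=\|x-y\|^2$. In both cases, $r_k:X\to[0,1]$ is Lipschitz, say with constant $R_k$. Choose $c_k>0$ such that $\sum_kc_k(1+R_k)<\infty$ and $L\sum_{j>k}c_j<c_k$ for all $k$. Define $V=\sum_kc_kV_k$ and
\[w(x,y)=\sum_kc_k\,\sigma(\rho_k(x),r_k(y),\ell(x)\lambda_0)-Z(x,y)-\delta V(y).\]
By Proposition \ref{prop2}, $w$ is locally Lipschitz, and it is bounded on the graph of $\Gamma$. The function $(s,t)\mapsto\sigma(s,r,t\lambda_0)$ is strongly differentiable on $\R^2$, and hence $C^1$. By (C2) and (C3), each $w_y$ is strongly differentiable. Moreover,
\[w(x,y)+\delta V(y)\le V(x)-\sum_kc_k(\rho_k(x)-r_k(y))^2-Z(x,y),\]
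with equality at $y=g(x)$. The right-hand side is less than $V(x)$ for every other $y\in\Gamma(x)$. By Lemma \ref{lem2}, $\bar V=V$ and $G(x)=\{g(x)\}$, and the model is admissible.

If $x\notin S$, then $V$ is strongly differentiable at $x$ by (C3). The function $V-w_{g(x)}$ has a local minimum at $x$, so the two derivatives agree, and $x\notin E$.

If $x\in S$, let $k$ be the least index with $x\in N_k$. The expression $\omega(f)=f^\circ(x;e)+f^\circ(x;-e)$ is a seminorm on Lipschitz functions. It vanishes when $f$ is strongly differentiable at $x$, and it is at most twice the Lipschitz constant of $f$. By (\ref{osc}),
\[\omega(V)\ge2c_k-2L\sum_{j>k}c_j>0.\]
Hence $\partial^\circ V(x)$ is not a singleton, whereas $\partial_x^\circ w(x,g(x))$ is. Thus $x\in E$.
\end{proof}

Since $\R^n$ contains meagre $F_\sigma$ sets of full measure, (\ref{EI}) can fail almost everywhere even if each $w_y$ is $C^1$. By Proposition \ref{prop3}, this cannot happen when $w$ is regular in both variables jointly. Table 1 summarizes these comparisons.

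\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}\hline
State space & With regularity & Without regularity\\ \hline
$\R^n$ & meagre and null & exactly the meagre $F_\sigma$ sets\\ \hline
Separable & meagre & exactly the meagre $F_\sigma$ sets\\ \hline
$\aleph_0<\dens X<\cov$ & meagre & empty interior; can be non-meagre$^*$\\ \hline
$\dens X\ge\cov$ & meagre & can be all of $X$\,$^*$\\ \hline
\end{tabular}
\caption{Exceptional sets of admissible models. The starred examples require a bounded biorthogonal system of cardinality $\aleph_1$ and $\cov$, respectively.}
\end{table}

\begin{cor}\label{cor1}
Let $X$ be a Hilbert space.
\begin{enumerate}[1)]
\item $E$ is meagre in every admissible model if and only if $X$ is separable.
\item Every admissible model has at least one non-exceptional state if and only if $\dens X<\cov$.
\end{enumerate}
If ZFC is consistent, then it neither proves nor refutes that every admissible model on the Hilbert space of dimension $\aleph_1$ has a non-exceptional state.
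\end{cor}

\begin{proof}
A nonseparable Hilbert space has an orthonormal basis of cardinality $\dens X$. Hence 1) and 2) follow from Theorems \ref{thm2} and \ref{thm3}. By 2), the last statement is equivalent to $\aleph_1<\cov$, which is independent of ZFC.
\end{proof}

\subsection{Application to Economic Models}
First, consider the one-sector growth model of \cite{Ho}, in which
\[W=]0,\infty[,\qquad\Gamma(k)=[0,F(k)],\qquad w(k,k')=u(F(k)-k').\]
Here $F$ may include a government expenditure rule. Suppose that $u$ and $F$ are locally Lipschitz on $W$, and that $G$ is upper hemi-continuous with nonempty compact values $G(k)\subset]0,F(k)[$. Then the model is admissible. If $u$ has a concave kink, $w$ need not be regular.\footnote{Proposition 7 of \cite{Ho} states that both convex and concave locally Lipschitz functions are regular. The concave case fails for $f(x)=-|x|$, since $f'(0;1)=-1$ and $f^\circ(0;1)=1$.} Nevertheless, Theorem \ref{thm3} gives (\ref{EI}) for all optimal choices on a dense $G_\delta$ set of capital stocks.

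Next, consider the commodity spaces $\ell^\infty$, $L^\infty[0,1]$ and $ca(\R)$. Each contains an isometric copy of $\ell^1(\R)$. For $ca(\R)$, this copy is spanned by the unit masses. For $\ell^\infty$, which embeds isometrically in $L^\infty[0,1]$, it is spanned by the $\pm1$-valued indicators of an independent family of $2^{\aleph_0}$ subsets of $\mathbb N$. By the Hahn--Banach theorem, each space has a bounded biorthogonal system of cardinality $2^{\aleph_0}\ge\cov$. Hence each carries a standard model with $E=X$, and no additional axiom is needed for this.

When the state includes a distribution, there is even an explicit example with a scalar choice and a return function that is smooth in the state. Let $X=W=\R\times ca(\R)$, and define
\[\Gamma(s,\mu)=[s-1,s+1]\times\{0\},\qquad w((s,\mu),(r,\nu))=\sigma(s,r,\mu).\]
Since $P(r,0)=0$, Proposition \ref{prop2} and Lemma \ref{lem2} give $\bar V=P$ and $G(s,\mu)=\{(s,0)\}$. The model is admissible, and every $w_y$ is strongly differentiable everywhere. However, $E=X$ by 4) of Proposition \ref{prop2}.

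These examples are not intended as realistic economies. They show that, on such commodity spaces, admissibility alone does not yield (\ref{EI}) at a single state.

\section{Conclusion}
We have determined how much of the Clarke envelope theorem remains for admissible models when regularity is removed. The inclusion holds generically in separable spaces and densely in spaces of density less than $\cov$. Both thresholds are exact among Hilbert spaces, and more generally among spaces with a bounded biorthogonal system of cardinality equal to their density. We do not know whether the hypothesis on biorthogonal systems can be removed from 2) and 3) of Theorem \ref{thm2}.

\appendix
\section{Proofs of Several Results}

\subsection{Proof of Proposition \ref{prop1}}
We first prove 1), by a separable reduction. Let $O_i$ and $Q_\alpha$ be as in the definition, and let $B$ be an open ball. Starting from one point and adding countably many points at each of countably many stages, we obtain a nonempty countable set $Z_0\subset B$ with the following property. For every $z\in Z_0$, every rational $r>0$ and every $i$, if $B_r(z)\cap B\cap O_i$ is nonempty, then it meets $Z_0$. The space $Z=B\cap\cl Z_0$ is nonempty and Polish.

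Let $x\in Z\cap\bd Q_\alpha$, let $r>0$ be rational, and choose $z\in Z_0\cap B_r(x)$. The neighborhood $B_r(z)\cap B$ of $x$ meets some $O_i\subset Q_\alpha$. Hence $Z_0\cap Q_\alpha$ has a point within $2r$ of $x$. It follows that $Z\cap\bd Q_\alpha$ lies in the boundary, relative to $Z$, of the relatively open set $Z\cap Q_\alpha$. It is therefore nowhere dense in $Z$. Fewer than $\cov$ such sets cannot cover $Z$, and so $B\not\subset\bigcup_\alpha\bd Q_\alpha$.

In the rest of the proof, $U_1,U_2,\dots$ are the open intervals with rational endpoints.

For 2), cover $\R$ by closed nowhere dense sets $N_\alpha$, $\alpha<\cov$, and fix a nonzero $\ell\in X'$. Put $O_i=\ell^{-1}(U_i)$ and $Q_\alpha=\ell^{-1}(\R\setminus N_\alpha)$. Each $Q_\alpha$ is a union of some of the $O_i$, and $\bd Q_\alpha=\ell^{-1}(N_\alpha)$. These boundaries cover $X$.

For 3), we build a tree of open balls whose root is the unit ball. The children of a ball $B$ form a maximal family of pairwise disjoint balls whose closures lie in $B$ and whose radii are at most half that of $B$. Since $X$ is not separable, this family can be chosen uncountable. By maximality, each generation of descendants of $B$ has dense union in $B$. Because the radii tend to $0$, every dense open set contains a proper descendant of $B$.

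Fix $R\subset\R$ of cardinality $\aleph_1$. A {\it label} is a pair $(T,J)$ of finite sets $T\subset R$ and $J\subset\mathbb N$ such that $T\cap U_i=\emptyset$ for all $i\in J$. There are $\aleph_1$ labels, and we order them by inclusion in both coordinates. Assign a label $(T_B,J_B)$ to each ball $B$ as follows. The root receives $(\emptyset,\emptyset)$, and the labels of the children of $B$ are exactly the labels that extend $(T_B,J_B)$. We say that $B$ {\it marks} $r\in R$ if $r\in U_i$ for some $i\in J_B$. Put
\[O_i=\bigcup\{B\mid i\in J_B\},\qquad Q_r=\bigcup\{O_i\mid r\in U_i\}.\]
Thus $Q_r$ is the union of the balls that mark $r$. We show that $\bigcup_{r\in R}\bd Q_r$ meets $\bigcap_{n\ge1}D_n$ for any dense open sets $D_n$, which proves that it is non-meagre.

Whenever $B$ has a proper descendant $B'\subset D_n$ with $J_{B'}=J$, fix one such descendant and call it $\gamma(B,n,J)$. Let $\mathcal T$ be the smallest family that contains the root and is closed under $\gamma$. There are only countably many pairs $(n,J)$, so $\mathcal T$ is countable. We can therefore choose $r\in R$ with $r\notin T_B$ for all $B\in\mathcal T$.

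We define balls $B_n\in\mathcal T$ that do not mark $r$, starting with the root $B_0$. Given $B_{n-1}$, the pair $(T_{B_{n-1}}\cup\{r\},J_{B_{n-1}})$ is a label, so some child carries it. This child has a descendant $B'\subset D_n$. Since $r\in T_{B'}$, the ball $B'$ does not mark $r$. Marking depends only on the second coordinate of the label, so $B_n=\gamma(B_{n-1},n,J_{B'})$ does not mark $r$ either.

The balls $B_n$ shrink to a point $x\in\bigcap_nD_n$. Every ball of the tree that contains $x$ is an ancestor of some $B_n$, and so does not mark $r$. Hence $x\notin Q_r$. On the other hand, $r\notin T_{B_n}$, so some $U_i$ contains $r$ and misses $T_{B_n}$. Therefore each $B_n$ has a child that marks $r$, and $x\in\cl Q_r$. $\blacksquare$

\subsection{Proof of Proposition \ref{prop2}}
For any real number, at most one interval of each length contains it in its interior. These intervals are nested, and the corresponding sets $I^*$ are pairwise disjoint. Indeed, $J\subsetneq I$ implies $J^*\subset\hat J\subset I$. Consequently,
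\begin{equation}\label{sum}
\sum_{I:\,r\in\operatorname{int}I}|I|\le2,\qquad\sum_{I:\,r\in\operatorname{int}I}|\nu(I^*)|\le\|\nu\|\qquad(r\in\R,\ \nu\in ca(\R)).
\end{equation}
The series defining $\sigma$ is thus bounded by $4/3$. It is Lipschitz in $s$, $r$ and $\mu$ with constants $2\|\chi'\|_\infty$, $2\|\theta'\|_\infty$ and $1$, respectively. This proves 1).

For fixed $r$, each term is $C^1$ in $(s,\mu)$. Its difference quotients in direction $(b,\nu)$ are bounded by $|I|\|\chi'\|_\infty|b|+|\nu(I^*)|$. Hence 2) follows from (\ref{sum}) and (C3).

If $\chi_I(s)\ne0$ and $\theta_I(r)\ne1$, then $|I|\le5|s-r|$. The series for $\sigma(s,r,\mu)$ therefore differs from $P(s,\mu)$ by at most $\frac43\cdot25(s-r)^2\le34(s-r)^2$. This proves 3).

If $\theta_I(s)\ne0$, then $s\notin I^*$, which gives the first part of 4). For the second part, note that for every length, with at most one exception, there is an interval $I$ of that length with $s\in I^*$. Let $m_I$ be its midpoint, so that $|m_I-s|\le2|I|$. By the disjointness above, $s\notin J^*$ for every other $J$ whose interior contains $m_I$. Hence, as a function of $t$,
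\[P(m_I,\mu+t\lambda_s)=\mbox{constant}+|I|^2\sin\frac{\mu(I^*)+t}{|I|^2}.\]
Its derivative equals $1$ at some $t\in[0,2\pi|I|^2]$. Letting $|I|\to0$ gives the claim. $\blacksquare$

\subsection{Proof of Lemma \ref{lem1}}
Let $\bar x\in W$. The set $H(\bar x)$ is a closed subset of $\Gamma(\bar x)$, and so it is compact. For each $\varepsilon>0$, iii) shows that $H(x)$ lies in the closed $\varepsilon$-neighborhood of $H(\bar x)$ for all $x$ near $\bar x$. Hence $H$ is upper hemi-continuous.

By ii), $w$ is bounded and Lipschitz on each of finitely many balls that cover $\{\bar x\}\times H(\bar x)$. It is then Lipschitz on a small neighborhood of this compact set. Indeed, two sufficiently close points of the neighborhood lie in a common ball, and the remaining pairs are handled by boundedness. Choose a small ball $O\subset W'$ around $\bar x$, and put $Y=\cl\bigcup_{x\in O}G(x)$. By i), $Y\subset\Gamma(\bar x)$, so $Y$ is compact. If $O$ is small enough, then $O\times Y$ lies in the above neighborhood.

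For $x,x'\in O$ and $y\in G(x)$, we have $y\in\Gamma(x')$, and therefore
\[\bar V(x)=w(x,y)+\delta\bar V(y),\qquad\bar V(x')\ge w(x',y)+\delta\bar V(y).\]
Subtraction gives (\ref{key}) for $y\in G(x)$, and continuity extends it to $y\in H(x)$. Exchanging $x$ and $x'$ shows that $\bar V$ is Lipschitz on $O$. $\blacksquare$

\subsection{Proof of Lemma \ref{lem2}}
Along any feasible path,
\[\sum_{t=0}^{N-1}\delta^tw(x_t,x_{t+1})\le V(x_0)-\delta^NV(x_N),\]
with equality if $x_{t+1}=g(x_t)$ for all $t$. Letting $N\to\infty$ gives $\bar V=V$, and the description of $G$ follows. $\blacksquare$

\subsection{Proof of Proposition \ref{prop3}}
Fix $x\in W$ and $v\in X$. Take $x_n\to x$ and $t_n\downarrow0$ along which the difference quotients of $\bar V$ converge to $\bar V^\circ(x;v)$. Suppose that $y_n\in H(x_n+t_nv)$ converge, along a subsequence, to $y\in H(x)$. By (\ref{key}) and regularity,
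\begin{equation}\label{reg}
\bar V^\circ(x;v)\le w^\circ((x,y);(v,0))=w_y'(x;v)\le w_y^\circ(x;v).
\end{equation}
By Lemma \ref{lem1}, at least one such $y$ exists for each $v$. If $H$ is lower hemi-continuous at $x$, then every $y\in H(x)$ is such a limit, and so $x\notin E$. Fort's theorem \cite{F} states that an upper hemi-continuous map whose values are nonempty compact subsets of a metric space is lower hemi-continuous outside a meagre set. Hence $E$ is meagre.

Now let $X=\R^n$, and suppose that $\bar V$ is differentiable at $x$ with derivative $p$. For every $y\in H(x)$, (\ref{key}) gives $w_y'(x;\cdot)\le p$. The left-hand side is sublinear by regularity, so it equals $p$. By (\ref{reg}), $\bar V^\circ(x;v)\le\langle p,v\rangle\le w_y^\circ(x;v)$ for all $v$ and all $y\in H(x)$. Thus $x\notin E$, and Rademacher's theorem shows that $E$ is null. $\blacksquare$

\end{document}
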